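# A short proof of the error bound for weighted parallel SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted parallel SGD (WP-SGD), due to Cheng, Li and Zhang, averages independent SGD runs of unequal length with weights that decay exponentially in the delay. The original proof of its error bound relies on a theory of contractions on spaces of probability distributions. In this paper, we prove the bound from first principles in about a page. The mean of each run is controlled by a geometric series, and its variance by a one-line recursion. No distance between distributions and no estimate of the stationary variance is needed. The resulting bound is smaller than the original one, and the same argument covers the variant of WP-SGD with a smaller contracting map rate.

## 1. Introduction

Regularized training on samples $(x^j,y^j)$ is the problem of minimizing, over $w\in\mathbb R^d$,

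$$c(w)=\frac1m\sum_{j=1}^m c^j(w),\qquad c^j(w)=\frac\lambda2\|w\|^2+L_j(w\cdot x^j),$$

where $\lambda>0$ and $L_j=L(x^j,y^j,\cdot)$ is convex. Stochastic gradient descent (SGD) with learning rate $\eta>0$ repeatedly draws a sample $j$ and applies the map

$$\phi_j(w)=w-\eta\nabla c^j(w)=\rho w-\eta L_j'(w\cdot x^j)\,x^j,\qquad \rho=1-\eta\lambda. \tag{1}$$

Cheng, Li and Zhang [1] designed WP-SGD for a cluster of $k$ nodes with different speeds. The fastest node makes $t$ steps, and node $i$ is behind it by a given number $T_i\in\{0,\dots,t\}$ of steps.

> **Algorithm 1 (WP-SGD [1]).**
> 1. Each node $i$ starts from $0$ and makes $t-T_i$ SGD steps, ending at $W^i$.
> 2. The output is $W=\sum_{i=1}^k a_iW^i$, where $a_i=\rho^{T_i}/S$ and $S=\sum_{l=1}^k\rho^{T_l}$.

Let $H$ be the Lipschitz constant of $\nabla c$, and let $v$ be the mean of the stationary distribution of SGD. The main result of [1], Theorem 4 there, is

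$$E[c(W)]-\min c\le\left(\left(\frac{Gk\rho^t}{\lambda S}+\frac{\sqrt k}{S}\left(\frac{2G\sqrt\eta}{\sqrt\lambda}+\frac G\lambda\rho^t\right)\right)\sqrt{2H}+\sqrt{c(v)-\min c}\right)^2, \tag{2}$$

where $G$ bounds the gradient of the loss.

This paper makes three contributions.

1. We give a short proof of (2) that imports no result about SGD or Markov chains.
2. We obtain a sharper bound, in which one of the two terms containing $\rho^t$ disappears and the other terms containing $G$ are smaller.
3. We obtain Theorem 5 of [1], the version with a smaller contracting map rate, by changing one estimate.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 tests the assumptions on two examples. All proofs are in the Appendix.

## 2. Related work

The relevant analyses of constant-step SGD fall into two groups, according to whether they contract distributions or trajectories.

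The first group includes Zinkevich et al. [2], who treated nodes with equal workloads. They show that each update is a contraction and lift this to a contraction in Wasserstein distance, whose fixed point is the stationary distribution. They then estimate the spread of that distribution and transfer the estimate back to finite time. The proof in [1] takes these results as given and adds the weighted averaging. It is the only earlier proof of (2) that we know. Dieuleveut et al. [3] and Mangold et al. [4] develop the Wasserstein approach further.

The second group treats SGD as an iterated random function. Composing the functions in reverse order is a classical device; see Letac [5] and Diaconis and Freedman [6]. Dherin et al. [7] apply it to SGD, and the geometric series in our Lemma 2 is the same as theirs. Li et al. [8] couple an SGD run to a stationary run and bound the stationary moments. The contraction factor for SGD in [7], and in mean square in [8], is $(1-2\eta\lambda+\eta^2M^2)^{1/2}$ for a smoothness constant $M$. This exceeds $\rho$ when $M>\lambda$, so it does not give (2).

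Our other tools are also known. Lemma 1 is the contraction lemma of [2], with a wider range of learning rates. Lemma 3 is an elementary vector form of the variance estimates of Ollivier [9] and Joulin and Ollivier [10] for contracting chains. Lemma 4 rests on textbook inequalities for smooth functions [11].

The simplification lies in what can be left out. A proof along the lines of [2], [3] or [8] constructs the stationary distribution, bounds its distance from the starting point, bounds its variance, and returns to finite time. Here one series replaces the first two steps, and a direct induction replaces the last two.

## 3. Proof and analysis

### 3.1 Notation and definitions

| Notation | Definition |
|---|---|
| $f$ | the excess cost $c-\min c$ |
| $w_n$ | the result of $n$ SGD steps from $w_0=0$ |
| $\mu_n$ | the mean $E[w_n]$ |
| $\sigma_n^2$ | the variance $E\lVert w_n-\mu_n\rVert^2$ |
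| $D^*_\eta$ | the stationary distribution, that is, the one preserved by an SGD step |
| $v$ | the mean of $D^*_\eta$ |

In [1] the letter $v$ also names the output. The proof of Theorem 4 there measures deviations from the mean of $D^*_\eta$, so that is its meaning in (2). Our result also holds with $E[W]$ in place of $v$.

Theorem 4 of [1] inherits its setting from [2]. We make that setting explicit and assume it throughout this section.

**(A1) Sampling.** The samples used at different steps and on different nodes are independent and uniformly distributed.

**(A2) Learning rate.** Each $L_j'$ is $c^*$-Lipschitz, and $\eta(2\lambda+c^*\|x^j\|^2)\le2$ for all $j$.

**(A3) Gradient bound.** We have $\|L_j'(w\cdot x^j)\,x^j\|\le G$ for all $j$ and all $w$ that SGD can reach from $0$.

The proof in [1] uses (A1) when it imports the Markov chain estimates of [2] and adds the variances of the nodes. Our proof works equally for any distribution of samples, with $c$ the expected loss. It therefore covers partitioning and shuffling a dataset of independent draws. Sampling without replacement from a fixed dataset is analyzed neither in [1] nor here.

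Assumption (A2) is weaker than the condition $\eta(\lambda+c^*\|x^j\|^2)\le1$ of [2], and it implies $0\le\rho<1$. Assumption (A3) holds when the losses are $G$-Lipschitz and $\|x^j\|\le1$. Section 4 shows that (2) can fail if the learning rate condition or this normalization of $G$ is dropped.

We do not need the hypothesis in [1] that $c$ itself is Lipschitz. A remark in the Appendix treats the case where $c^*$ and $H$ are valid only on a convex domain preserved by the updates.

### 3.2 SGD theory for one node

Three facts describe a single run. The first is that every update contracts.

**Lemma 1.** For all $j,w,w'$, we have $\|\phi_j(w)-\phi_j(w')\|\le\rho\|w-w'\|$.

An extra step at the beginning of a run moves the starting point by at most $\eta G$. After $n$ further steps, its effect is at most $\eta G\rho^n$. Summing these effects controls the mean.

**Lemma 2.** The distribution $D^*_\eta$ exists and is unique, and $\|\mu_n-v\|\le G\rho^n/\lambda$.

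Each step shrinks the existing variance by a factor $\rho^2$ and adds at most $\eta^2G^2$. The initial variance is zero, so no transient term appears.

**Lemma 3.** For all $n$, we have $\sigma_n^2\le\eta G^2/\lambda$.

### 3.3 Analysis of WP-SGD

The next lemma turns a mean squared distance into a bound on the cost.

**Lemma 4.** For a bounded random vector $X$ and a point $p$,

$$E[f(X)]\le\left(\sqrt{\tfrac H2\,E\|X-p\|^2}+\sqrt{f(p)}\right)^2 .$$

The weights of WP-SGD satisfy $a_i\rho^{t-T_i}=\rho^t/S$, so every node contributes equally to the bound on the mean. Together with Lemmas 2–4, this gives the main result.

**Theorem 1.** The output of WP-SGD satisfies

$$E[c(W)]-\min c\le\left(\sqrt{\frac H2\left(\frac{G^2k^2\rho^{2t}}{\lambda^2S^2}+\frac{\eta G^2}{\lambda S}\right)}+\sqrt{c(v)-\min c}\right)^2 . \tag{3}$$

In particular, (2) holds. Both bounds remain true with $E[W]$ in place of $v$.

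### 3.4 Analysis for a smaller contracting map rate

Theorem 5 of [1] replaces $\rho$ by a smaller rate $r$ that describes the process as a whole. That rate is not formally defined in [1]. Contraction on average is enough.

**Theorem 2.** Suppose that $0<r\le\rho$ and that $E_j\|\phi_j(w)-\phi_j(w')\|\le r\|w-w'\|$ for all $w,w'$. Then Theorem 1 holds with $r$ in place of $\rho$ in the weights, in $S$, and in (2) and (3).

## 4. Examples

Both examples have $d=m=\lambda=1$, so SGD is deterministic.

**Learning rate.** Let $x=1$ and $L(z)=\frac32(z-\frac43)^2$. Then $f(w)=2(w-1)^2$ and $H=4$, and (A2) reads $\eta\le2/5$.

Take $2/5<\eta<1/2$ and no delays. The iterates $w_n=1-(1-4\eta)^n$ stay in $[0,2]$, where $G=4$ is valid, and $v=1$. The left side of (2) is $2(4\eta-1)^{2t}$, while the right side tends to $128(1-\eta)^{2t}$ as $k\to\infty$. Since $4\eta-1>1-\eta$, the bound fails for large $t$ and $k$. The threshold in (A2) is therefore sharp.

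**Normalization.** Let $x=10$, $L(z)=50-z$ and $0<\eta<1$. Then $f(w)=\frac12(w-10)^2$, $H=1$, $v=10$, and $f(W)=50k^2\rho^{2t}/S^2$. With $G=10$, as in (A3), this is exactly the transient term of (3).

If $G$ were instead the Lipschitz constant $1$ of $L$, then (2) would fail. With no delays, its left side is $50\rho^{2t}$, and its right side would tend to $2\rho^{2t}$ as $k\to\infty$.

## 5. Conclusion

The error bound for WP-SGD depends only on the mean and variance of each node's last iterate. Both can be estimated directly from the contraction of one update. The stationary distribution is needed only to identify the limit of the means.

## Appendix

**Proof of Lemma 1.** Write $x=x^j$. Since $L_j'$ is nondecreasing and $c^*$-Lipschitz, $L_j'(w\cdot x)-L_j'(w'\cdot x)=q\,x\cdot(w-w')$ for some $q\in[0,c^*]$. By (1),

$$\phi_j(w)-\phi_j(w')=(\rho I-\eta q\,xx^{\top})(w-w').$$

The eigenvalues of this symmetric matrix lie between $\rho-\eta c^*\|x\|^2$ and $\rho$, hence in $[-\rho,\rho]$ by (A2). ∎

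**Proof of Lemma 2.** Let $\psi_1,\psi_2,\dots$ be independent random updates, and put $Z_n=\psi_1\circ\dots\circ\psi_n(0)$. Then $Z_n$ has the distribution of $w_n$. By Lemma 1 and (A3),

$$\|Z_{n+1}-Z_n\|\le\rho^n\|\psi_{n+1}(0)\|\le\eta G\rho^n. \tag{4}$$

Thus $Z_n$ converges to some $Z$, with $\|Z_n-Z\|\le\eta G\rho^n/(1-\rho)=G\rho^n/\lambda$. Taking expectations gives $\|\mu_n-E[Z]\|\le G\rho^n/\lambda$.

It remains to identify $E[Z]$ with $v$. We have $Z=\psi_1(Z')$, where $Z'=\lim_n\psi_2\circ\dots\circ\psi_n(0)$ is a copy of $Z$ independent of $\psi_1$. So the distribution of $Z$ is stationary. Now let $Y$ have any stationary distribution and be independent of the updates. Then $\psi_1\circ\dots\circ\psi_n(Y)$ is distributed as $Y$ and lies within $\rho^n\|Y\|$ of $Z_n$. It therefore converges to $Z$, so $Y$ is distributed as $Z$. ∎

**Proof of Lemma 3.** The averaged update $\bar\phi(w)=E_j[\phi_j(w)]$ is $\rho$-Lipschitz by Lemma 1. Given $w_n$, the vector $w_{n+1}$ has mean $\bar\phi(w_n)$. Its conditional variance is at most $\eta^2G^2$, because it lies within $\eta G$ of $\rho w_n$. Since the mean of a random vector minimizes the mean squared distance to it,

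$$\begin{aligned}\sigma_{n+1}^2&\le E\|w_{n+1}-\bar\phi(\mu_n)\|^2\\&=E\|w_{n+1}-\bar\phi(w_n)\|^2+E\|\bar\phi(w_n)-\bar\phi(\mu_n)\|^2\le\eta^2G^2+\rho^2\sigma_n^2 .\end{aligned}$$

We have $\sigma_0=0$. If $\sigma_n^2\le\eta G^2/\lambda$, then $\sigma_{n+1}^2\le(\eta\lambda+\rho^2)\,\eta G^2/\lambda\le\eta G^2/\lambda$. ∎

**Proof of Lemma 4.** Integrating the $H$-Lipschitz gradient along a segment gives

$$0\le f(p+h)\le f(p)+\nabla f(p)\cdot h+\tfrac H2\|h\|^2 .$$

The choice $h=-\nabla f(p)/H$ shows that $\|\nabla f(p)\|^2\le2Hf(p)$. Now take $h=X-p$ and put $R=(E\|X-p\|^2)^{1/2}$. By the Cauchy–Schwarz inequality,

$$E[f(X)]\le f(p)+\sqrt{2Hf(p)}\,R+\tfrac H2R^2=\left(\sqrt{H/2}\,R+\sqrt{f(p)}\right)^2. \qquad ∎$$

**Proof of Theorem 1.** The weights satisfy $\sum_ia_i=1$, $a_i\rho^{t-T_i}=\rho^t/S$ and $\sum_ia_i^2\le\max_ia_i\le1/S$. The nodes are independent, so Lemmas 2 and 3 give

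$$E\|W-v\|^2=\Big\|\sum_ia_i(\mu_{t-T_i}-v)\Big\|^2+\sum_ia_i^2\sigma_{t-T_i}^2\le\left(\frac{Gk\rho^t}{\lambda S}\right)^2+\frac{\eta G^2}{\lambda S}.$$

Lemma 4 with $p=v$ yields (3). We may also take $p=E[W]$, since $E\|W-E[W]\|^2\le E\|W-v\|^2$.

Finally, (3) implies (2). Indeed, $\sqrt{A^2+B^2}\le A+B$ for $A,B\ge0$, and $1/\sqrt S\le\sqrt k/S$ because $S\le k$. ∎

This completes the proof of the main theorem of [1].

**Proof of Theorem 2.** The points $Z_{n+1}$ and $Z_n$ arise from $\psi_{n+1}(0)$ and $0$ by applying $\psi_n,\dots,\psi_1$ in turn. Each map is independent of the pair to which it is applied. Hence (4) can be replaced by $E\|Z_{n+1}-Z_n\|\le\eta Gr^n$, and

$$\|\mu_n-v\|\le\frac{\eta Gr^n}{1-r}\le\frac G\lambda r^n .$$

Lemmas 3 and 4 are unchanged, so the proof of Theorem 1 applies with $r$ in place of $\rho$. ∎

**Remark (restricted domains).** Suppose that $c^*$ and $H>0$ are valid only on a closed convex set $\Omega\ni0$ that every update maps into itself, and consider distributions on $\Omega$. Every point used above then lies in $\Omega$, except possibly $p-\nabla f(p)/H$ in Lemma 4. That point served only to prove $\|\nabla f(p)\|^2\le2Hf(p)$, which can be obtained inside $\Omega$ as follows.

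Let $s=\min(\eta,1/H)$, $p_0=p$ and $p_{n+1}=p_n-s\nabla f(p_n)$. The point $p_{n+1}$ lies on the segment from $p_n$ to $\bar\phi(p_n)$, hence in $\Omega$. Smoothness gives

$$f(p_n)-f(p_{n+1})\ge s\left(1-\tfrac{Hs}2\right)\|\nabla f(p_n)\|^2,\qquad\|\nabla f(p_{n+1})\|\ge(1-Hs)\|\nabla f(p_n)\| .$$

Summing over $n$ and using $f\ge0$,

$$f(p)\ge\frac{s(1-Hs/2)}{1-(1-Hs)^2}\,\|\nabla f(p)\|^2=\frac{\|\nabla f(p)\|^2}{2H}.$$
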